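# DUAL VARIABLES AND THE LEAST MEMORY FOR VARIATIONAL CYCLES OF LINEAR PERIODIC PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic algorithm of Zhao, Hou and Zong passes one dual variable from each constraint to the next. We ask what this variable achieves when the constraints are incompatible. Consider $p\ge3$ closed convex sets in a Hilbert space of dimension at least two, with the split constraint inactive. We show that the cycles of the algorithm are the minimizers of a functional independent of the sets exactly when $p$ and the dual step $\lambda$ satisfy $(p,\lambda)=(3,\frac34)$ or $(4,\frac23)$. More generally, consider methods that project onto the sets in turn, store $m$ vectors, update them linearly with coefficients of period $q\mid p$, and meet a convergence requirement on consistent problems. The least $m$ that allows such a variational characterization is $\lceil p/2\rceil$ for $q=1$ and $\lceil p/(2q)\rceil+1$ for $q\ge2$. These values are attained by explicit algorithms, which converge weakly to a cycle whenever one exists. An application to the inconsistent multiple-set split feasibility problem is given.

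**Keywords.** Inconsistent feasibility problem; Dual variable; Periodic projections; Variational characterization; Minimal memory.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K10, 90C25.

## 1. INTRODUCTION

Let $H$ and $H_2$ be real Hilbert spaces and let $A:H\to H_2$ be bounded and linear. Given nonempty closed convex sets $C_i\subset H$ and $Q_j\subset H_2$, the multiple-set split feasibility problem (MSFP) of Censor *et al.* [1] asks for

$$x^*\in\bigcap_{i=1}^pC_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

Building on the primal-dual scheme of Chen, Huang and Zhang [2], Zhao, Hou and Zong [3] studied the iteration

$$\begin{cases}y_k=x_k-\gamma_kA^*(I-P_{Q_{j(k)}})Ax_k,\\ v_{k+1}=(I-P_{C_{i(k)}})(y_k+(1-\lambda)v_k),\\ x_{k+1}=y_k-\lambda v_{k+1},\end{cases}\tag{1.2}$$

where $0<\lambda\le1$ and the indices $i(k),j(k)$ are cyclic. They proved weak convergence for consistent problems and suitable $\gamma_k$, and they also treated averaged operators and mixed cyclic and parallel orders. An unusual feature of (1.2) is that all the sets share one dual variable. In the consistent case it tends to zero, and the convergence theorem does not distinguish $\lambda<1$ from $\lambda=1$.

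We therefore turn to inconsistent problems. The issue is already present when $Q_j=H_2$ for all $j$. With $\lambda=1$, iteration (1.2) is then the method of periodic projections. If one set is bounded, it converges weakly to a cycle [4], that is, to a tuple with

$$c_i=P_{C_i}c_{i-1}\qquad(i\bmod p).$$

For two sets, the cycles minimize $\|c_1-c_2\|$ over $C_1\times C_2$ [5]. Baillon, Combettes and Cominetti [6, Theorem 2.3] proved that for $p\ge3$ and $\dim H\ge2$, no functional independent of the sets has the cycles as its minimizers over $C_1\times\dots\times C_p$.

Several other routes to a minimization principle are known. Parallel projections solve the least-squares problem [7], and [6, Section 3] gives related schemes with $p$ stored vectors. Underrelaxed cycles approach a least-squares solution for linear equations [8], but need not converge for general convex sets [9]. Censor and Reem [10] single out a pivot set. Campoy, López-Pastor and Torregrosa-Belén [11] relate graph splitting methods with $p-1$ governing variables to a graph least-squares problem, and prove convergence of the shadow sequences for affine sets. Lower bounds on storage are known for a different task: frugal resolvent splittings for a sum of $p$ monotone operators need $p-1$ vectors [12, 13].

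Our question is the following. *Can a shared dual variable restore a minimization principle for the cycles, and how many such variables are needed for $p$ sets?*

Let $p\ge3$ and $\dim H\ge2$. For (1.2) with $Q_j=H_2$, a minimization principle holds precisely when $(p,\lambda)=(3,\frac34)$ or $(4,\frac23)$. In the first case the cycles yield exact least-squares solutions. These two exceptions belong to a general law. Among the admissible linear methods of Section 2 whose coefficients have period $q\mid p$, the least number of stored vectors compatible with a minimization principle is

$$m(p,q)=\begin{cases}\lceil p/2\rceil,&q=1,\\[2pt] \lceil p/(2q)\rceil+1,&q\ge2.\end{cases}\tag{1.3}$$

The theorem of [6] concerns one method with $m=q=1$, and parallel projections have $m=2$ and $q=p$. To our knowledge, neither the general lower bound nor a method with constant coefficients attaining $\lceil p/2\rceil$ was known.

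Section 2 defines the class of methods. Section 3 gives the cyclic algorithm, applies it to the MSFP and classifies (1.2). Section 4 gives the mixed algorithm. Section 5 proves that both use the least possible memory.

## 2. PRELIMINARIES

Throughout, $\dim H\ge2$, all sets $C_i$ are nonempty, closed and convex, and $C_{k+p}=C_k$. Real matrices act blockwise on tuples of vectors. We write $\bar u$ for the mean of the entries of a tuple $u$, $\mathbf 1$ for the vector of ones, and $\rightharpoonup$ for weak convergence. Recall that if $U$ is firmly nonexpansive, then so is $I-U$.

**Definition 2.1.** Let $p\ge2$, $m\ge1$ and $q\mid p$. A *method for $p$ sets with memory $m$ and period $q$* is an iteration

$$w_k=a_k^{\mathsf T}s_k,\qquad c_k=P_{C_k}w_k,\qquad s_{k+1}=F_ks_k+b_kc_k\qquad(k\ge1)\tag{2.1}$$

on states $s_k\in H^m$. The coefficients $a_k,b_k\in\mathbb R^m$ and $F_k\in\mathbb R^{m\times m}$ are $q$-periodic in $k$ and independent of the sets. A *cycle* is the tuple $(c_1,\dots,c_p)$ of an orbit with $s_{p+1}=s_1$.

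**Definition 2.2.** A method is said to be

(i) *admissible* if, whenever $\bigcap_iC_i\ne\emptyset$, along every orbit $w_k$ converges weakly to a point of $\bigcap_iC_i$, and moreover $s_k\rightharpoonup0$ when this intersection is $\{0\}$;

(ii) *variational* if there is $\Phi:H^p\to\mathbb R$ such that, for all sets, the cycles are exactly the minimizers of $\Phi$ over $C_1\times\dots\times C_p$.

As in [6], no regularity is required of $\Phi$. Admissibility is modeled on the conclusion $(v_k,x_k)\rightharpoonup(0,x^*)$ of [3]. Our lower bounds do not cover nonlinear or adaptive updates, nor the Douglas–Rachford and Dykstra methods, which are not admissible in this sense.

**Lemma 2.3.** [14] *Let $S$ be a nonexpansive self-map of a Hilbert space with a fixed point. If $S^{l+1}x-S^lx\to0$, then $S^lx$ converges weakly to a fixed point of $S$.*

**Lemma 2.4.** *An admissible method has the following properties.*

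(i) *The spectral radius of $F_q\cdots F_1$ is less than $1$.*

(ii) *For each $p$-periodic sequence $c$, the linear recursion in (2.1) has a unique $p$-periodic solution. It satisfies $w=Wc$ for a real $p\times p$ matrix $W$ that commutes with the cyclic shift by $q$. With $M=I-W$, a tuple $c\in\prod_iC_i$ is a cycle if and only if*

$$\langle(Mc)_i,\,y-c_i\rangle\ge0\qquad(y\in C_i,\ 1\le i\le p).\tag{2.2}$$

(iii) *$M\mathbf 1=0$, and every proper principal submatrix of $M$ is invertible.*

*Proof.* Taking all $C_i=\{0\}$ gives (i). Then (ii) follows, since (2.2) says that $c_i=P_{C_i}(Wc)_i$.

If all $C_i=\{x\}$, the periodic sequence $w_k$ converges weakly to $x$. Hence $W\mathbf 1=\mathbf 1$.

Suppose $M_{SS}\xi=0$ for a proper index set $S$. Extend $\xi$ by zeros and put $c_i=\xi_ie$, where $0\ne e\in H$. Then $c$ is a cycle for the sets $C_i=H$ $(i\in S)$ and $C_i=\{0\}$ $(i\notin S)$. Its states are periodic and weakly null, so they vanish. Thus $c=0$ and $\xi=0$. $\square$

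Call an admissible method *balanced* if $\Pi M$, equivalently $\Pi W$, is symmetric for some matrix $\Pi=\operatorname{diag}(\pi_i)$ with positive $q$-periodic diagonal.

The next proof tests $\Phi$ on segments, as in [6], and uses a rotation by roots of unity reminiscent of [15]. Its second half is a determinantal form of the Rayleigh inequalities for stable polynomials [16], combined with Kolmogorov's reversibility criterion.

**Lemma 2.5.** *Every admissible variational method is balanced.*

*Proof.* Firstly, we show that

$$\det(M-\operatorname{diag}z)\ne0\quad\text{whenever }\operatorname{Im}z_l>0\text{ for all }l.\tag{2.3}$$

Otherwise some nonzero $c\in\mathbb C^p$ satisfies $(Mc)_l=z_lc_l$ for all $l$. Identify $\mathbb C$ with a plane in $H$. Take $\zeta=e^{2\pi\mathrm i/N}$ with $N$ so large that

$$\operatorname{Re}\big(\overline{z_l}(\zeta-1)\big)>0>\operatorname{Re}\big(\overline{z_l}(\overline\zeta-1)\big)\qquad\text{for all }l.$$

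Let $C_l$ be the segment $[c_l,\zeta c_l]$. Then

$$\langle(Mc)_l,\zeta c_l-c_l\rangle=|c_l|^2\operatorname{Re}\big(\overline{z_l}(\zeta-1)\big),\qquad \langle(M\zeta c)_l,c_l-\zeta c_l\rangle=|c_l|^2\operatorname{Re}\big(\overline{z_l}(\overline\zeta-1)\big).$$

By (2.2), $c$ is a cycle and $\zeta c$ is not, so $\Phi(c)<\Phi(\zeta c)$. The same argument applies to each $\zeta^kc$. Hence $\Phi(c)<\Phi(\zeta^Nc)=\Phi(c)$, which is impossible.

Next, let $D$ be real and diagonal with $M+D$ invertible, and put $G=(M+D)^{-1}$. We claim that

$$G_{ij}G_{ji}\ge0\qquad(i\ne j).\tag{2.4}$$

By (2.3), $\det(I-G\operatorname{diag}y)\ne0$ when all $y_l$ lie in the open upper half-plane. Let $y_l\to0$ for $l\ne i,j$. By Hurwitz's theorem, the nonzero polynomial

$$(1-G_{ii}y_i)(1-G_{jj}y_j)-G_{ij}G_{ji}y_iy_j$$

has no zero with $\operatorname{Im}y_i,\operatorname{Im}y_j>0$. If $G_{ij}G_{ji}=-\kappa^2$ with $\kappa>0$, then $y_l=1/(G_{ll}-\mathrm i\kappa)$, $l=i,j$, is such a zero. This proves (2.4).

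Finally, by Lemma 2.4(iii), each column of $\operatorname{adj}M$ is a nonzero multiple of $\mathbf 1$. So $G=(M+\varepsilon I)^{-1}$ exists and has no zero entry for small $\varepsilon>0$. Varying the first diagonal entry of $M+\varepsilon I$ replaces $G$ by $G-tGe_1e_1^{\mathsf T}G$, where $t$ takes every real value but one. By (2.4) and continuity,

$$(G_{ij}-tG_{i1}G_{1j})(G_{ji}-tG_{j1}G_{1i})\ge0\qquad(t\in\mathbb R).$$

The two factors must have the same root. This says that $\pi_iG_{ij}=\pi_jG_{ji}$ with $\pi_i=G_{1i}/G_{i1}>0$. Thus $\Pi G$ is symmetric, and so are $\Pi G^{-1}$ and $\Pi M$.

It follows that $\pi$ spans the one-dimensional kernel of $M^{\mathsf T}$. The shift of $\pi$ by $q$ lies in this kernel and has the same sum, so it equals $\pi$. $\square$

## 3. THE CYCLIC ALGORITHM WITH SEVERAL DUAL VARIABLES

In this section we keep the last $d$ dual variables instead of one. We make the following assumptions:

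(A1) $n\ge1$, the operators $U_1,\dots,U_n:H\to H$ are firmly nonexpansive, and $U_{k+n}=U_k$;

(A2) $d\ge0$, the numbers $\lambda,\theta_1,\dots,\theta_d$ are positive, and $\delta:=\lambda/2+\sum_{j=1}^d\theta_j<1$.

**Algorithm 3.1.** Choose $x_0$ and $v_0,\dots,v_{1-d}$ in $H$. For $k\ge1$, let

$$\begin{cases}w_k=x_{k-1}+\sum_{j=1}^d\theta_jv_{k-j},\\ v_k=(I-U_k)w_k,\\ x_k=x_{k-1}-\lambda v_k.\end{cases}\tag{3.1}$$

The state is $\sigma_k=(x_k,v_k,\dots,v_{k+1-d})$. When $n=p$ and $U_i=P_{C_i}$, this is a method with memory $d+1$ and period $1$.

Let $(Ru)_i=u_{i-1}$ be the cyclic shift on $n$-tuples, and put

$$K(t)=1-\frac\lambda2-\sum_{j=1}^d\theta_je^{\mathrm ijt}+\frac{\mathrm i\lambda}2\cot\frac t2\qquad(0<t<2\pi).$$

Note that $|\operatorname{Re}K-1|\le\delta$ and $K(2\pi-t)=\overline{K(t)}$. Define a real circulant matrix $M$ by $M\mathbf 1=0$ and

$$Mu=u/K(t)\quad\text{when }Ru=e^{\mathrm it}u,\quad t=2\pi l/n,\ 1\le l<n.$$

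**Theorem 3.2.** *Assume* (A1) *and* (A2).

(i) *A tuple $u\in H^n$ equals $(U_1w_1,\dots,U_nw_n)$ on some $n$-periodic orbit if and only if*

$$u_i=U_i\big(u_i-(Mu)_i\big)\qquad(1\le i\le n).\tag{3.2}$$

*On that orbit, $w=u-Mu$ and $\bar x=\bar u$.*

(ii) *If (3.2) has a solution, then for every orbit there is an $n$-periodic orbit, marked by tildes, such that*

$$x_k-\tilde x_k\rightharpoonup0,\qquad w_k-\tilde w_k\rightharpoonup0,\qquad \|v_k-\tilde v_k\|^2\le\langle v_k-\tilde v_k,w_k-\tilde w_k\rangle\to0.$$

(iii) *If the $U_i$ have a common fixed point, then $v_k\to0$, and $x_k$ and $w_k$ converge weakly to the same common fixed point.*

*Proof.* Firstly, for periodic sequences the two linear equations in (3.1) read

$$(I-R)x=-\lambda v,\qquad w=Rx+\sum_j\theta_jR^jv.$$

The first means that $\bar v=0$ and $x=\bar x\mathbf 1-\lambda(I-R)^{-1}v$, the inverse being taken on tuples of mean zero. Hence $u:=w-v$ satisfies

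$$u=\bar x\mathbf 1-\Big[I+\lambda R(I-R)^{-1}-\sum_j\theta_jR^j\Big]v.$$

Since $e^{\mathrm it}/(1-e^{\mathrm it})=-\frac12+\frac{\mathrm i}2\cot\frac t2$, the bracket has the eigenvalues $K(t)$. So each $u$ comes from exactly one periodic solution of the linear equations, and this solution has $\bar x=\bar u$ and $v=-Mu$. The middle equation of (3.1) is then (3.2). This proves (i).

Next, we extend the energy used in [3] by defining the equivalent Hilbert norm

$$|\sigma_k|^2=\|x_k\|^2+\lambda\sum_{j=1}^d(\theta_j+\dots+\theta_d)\|v_{k+1-j}\|^2.$$

Let $\Delta$ denote the difference of two orbits. By (A1), $\rho_k:=\langle\Delta v_k,\Delta w_k\rangle\ge\|\Delta v_k\|^2$. With $\Theta=\sum_j\theta_j$, we have

$$\begin{aligned}\|\Delta x_k\|^2&=\|\Delta x_{k-1}\|^2-2\lambda\rho_k+2\lambda\sum_j\theta_j\langle\Delta v_{k-j},\Delta v_k\rangle+\lambda^2\|\Delta v_k\|^2\\ &\le\|\Delta x_{k-1}\|^2-2\lambda\rho_k+\lambda\sum_j\theta_j\|\Delta v_{k-j}\|^2+\lambda(\Theta+\lambda)\|\Delta v_k\|^2.\end{aligned}$$

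From $k-1$ to $k$, the dual part of $|\Delta\sigma_k|^2$ changes by $\lambda\Theta\|\Delta v_k\|^2-\lambda\sum_j\theta_j\|\Delta v_{k-j}\|^2$. Adding the two contributions gives

$$|\Delta\sigma_k|^2\le|\Delta\sigma_{k-1}|^2-2\lambda(1-\delta)\rho_k.\tag{3.3}$$

Thus the map $\sigma_0\mapsto\sigma_n$ is nonexpansive, and $\rho_k\to0$ for any two orbits.

Finally, suppose that (3.2) has a solution. By (i) there is a periodic orbit, and its dual variables $v_k^*$ sum to zero over a period. Since $v_k-v_k^*\to0$, we get $\sigma_{k+n}-\sigma_k\to0$. By Lemma 2.3, $\sigma_{ln}$ converges weakly to the initial state of a periodic orbit. Comparing with that orbit gives $\Delta v_k\to0$ and $\Delta x_{ln}\rightharpoonup0$. Now (ii) follows from (3.1).

A common fixed point gives a constant orbit with $v^*=0$. Then $\tilde v=0$, so $\tilde x_k=\tilde w_k$ is constant and is fixed by every $U_i$. This proves (iii). $\square$

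For projections, Algorithm 3.1 is therefore admissible, and $M$ is the matrix of Lemma 2.4. We now choose the weights so that $M$ is symmetric.

**Theorem 3.3.** *Let*

$$d=\Big\lceil\frac n2\Big\rceil-1,\qquad\theta_j=\lambda\Big(1-\frac{2j}n\Big),\qquad0<\lambda<\frac{4n}{n^2+1}.\tag{3.4}$$

*Then* (A2) *holds, $M$ is symmetric, and*

$$\frac1{1+\delta}\sum_i\|u_i-\bar u\|^2\le\langle u,Mu\rangle\le\frac1{1-\delta}\sum_i\|u_i-\bar u\|^2.\tag{3.5}$$

*If $U_i=\operatorname{prox}_{f_i}$ with $f_i$ proper, convex and lower semicontinuous, the solutions of (3.2) are exactly the minimizers of*

$$E(u)=\sum_{i=1}^nf_i(u_i)+\tfrac12\langle u,Mu\rangle.$$

*In particular, for $n=p$ and $U_i=P_{C_i}$, Algorithm 3.1 is admissible and variational, with memory $\lceil p/2\rceil$ and period $1$.*

*Proof.* Summing the weights gives $\delta=\lambda n/4$ for even $n$ and $\delta=\lambda(n^2+1)/(4n)$ for odd $n$. So $\delta<1$.

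Let $t=2\pi l/n$ with $1\le l<n$. From $\sum_{j=0}^{n-1}e^{\mathrm ijt}=0$ and $\sum_{j=0}^{n-1}je^{\mathrm ijt}=n/(e^{\mathrm it}-1)$, we obtain

$$\sum_{j=1}^{n-1}\Big(1-\frac{2j}n\Big)\sin jt=\cot\frac t2.$$

The terms with indices $j$ and $n-j$ are equal, and a term with $j=n/2$ vanishes. Hence $\sum_{j=1}^d\theta_j\sin jt=\frac\lambda2\cot\frac t2$. So $K(t)$ is real and lies in $[1-\delta,1+\delta]$, which gives the symmetry of $M$ and (3.5).

For proximity operators, (3.2) says that $-(Mu)_i\in\partial f_i(u_i)$ for all $i$. This is the optimality condition for the convex function $E$. $\square$

To apply this to the MSFP, we give each split constraint its own place in the cycle. Put

$$g(x)=\frac12\sum_{i=1}^p\operatorname{dist}^2(x,C_i)+\frac\gamma2\sum_{j=1}^r\operatorname{dist}^2(Ax,Q_j),$$

where $\gamma>0$ and $\gamma\|A\|^2<1$.

**Corollary 3.4.** *Suppose that some $C_i$ is bounded. Run Algorithm 3.1 with $n=p+r$, the parameters (3.4), and*

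$$U_i=P_{C_i}\quad(i\le p),\qquad U_{p+j}=I-\gamma A^*(I-P_{Q_j})A.$$

*Then $(U_1w_{ln+1},\dots,U_nw_{ln+n})$ converges weakly to a minimizer $u$ of $E$. Here $f_i$ is the indicator function of $C_i$ for $i\le p$, and*

$$f_{p+j}(x)=\min_{y\in Q_j}\frac\gamma2\big\langle Ax-y,(I-\gamma AA^*)^{-1}(Ax-y)\big\rangle.$$

*The averages of $n$ consecutive iterates $x_k$ converge weakly to $\bar u$, and $g(\bar u)\le\frac{1+\delta}{1-\delta}\inf g$.*

*Proof.* Given $w$, put $y=P_{Q_j}Aw$, $e=Aw-y$ and $x=w-\gamma A^*e$. Then $Ax-y=(I-\gamma AA^*)e$, and $e$ is normal to $Q_j$ at $y$. So $y$ attains the minimum defining $f_{p+j}(x)$, and $w-x\in\partial f_{p+j}(x)$. Thus $U_{p+j}=\operatorname{prox}_{f_{p+j}}$, and

$$f_{p+j}(x)+\tfrac12\|x-w\|^2=\tfrac\gamma2\|e\|^2.$$

It follows that $g(w)=\min_u\sum_i\big(f_i(u_i)+\frac12\|u_i-w\|^2\big)$.

All $f_i$ are nonnegative. By (3.5) and the boundedness assumption, $E$ is coercive and has a minimizer. The convergence statements now follow from Theorems 3.2 and 3.3. Using (3.5) twice gives

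$$g(\bar u)\le(1+\delta)\min E\le\frac{1+\delta}{1-\delta}\inf g.\qquad\square$$

We can now answer the question for (1.2). When all $Q_j=H_2$, that iteration is Algorithm 3.1 with $n=p$ and $U_i=P_{C_i}$. It has $d=1$ and $\theta_1=1-\lambda$ if $\lambda<1$, and $d=0$ if $\lambda=1$. In both cases $\delta=1-\lambda/2<1$.

**Theorem 3.5.** *Let $p\ge3$, $0<\lambda\le1$ and $Q_j=H_2$ for all $j$. Then (1.2) is variational if and only if $(p,\lambda)=(3,\frac34)$ or $(4,\frac23)$. One may take, respectively,*

$$\Phi(c)=\sum_{i=1}^3\|c_i-\bar c\|^2,\qquad \Phi(c)=\sum_{i=1}^4\|c_i-c_{i+1}\|^2+2\|c_1-c_3\|^2+2\|c_2-c_4\|^2.$$

*In the first case, $\frac13(x_k+x_{k+1}+x_{k+2})$ converges weakly to a minimizer of $\sum_i\operatorname{dist}^2(\cdot,C_i)$ whenever a minimizer exists.*

*Proof.* Since $q=1$, Lemma 2.5 shows that a variational method has $M$ symmetric. This means that

$$\operatorname{Im}K(t)=\tfrac12\cot\tfrac t2\,\big(\lambda-4(1-\lambda)\sin^2\tfrac t2\big)$$

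vanishes at all $t=2\pi l/p$, $1\le l<p$. The last factor has at most one zero in $(0,\pi)$, which excludes $p\ge5$. For $p=3$ and $p=4$, the condition is $\lambda=3(1-\lambda)$ and $\lambda=2(1-\lambda)$, respectively.

Both pairs satisfy (3.4), so Theorem 3.3 applies. For $p=3$ we have $K(2\pi/3)=\frac34$, and hence $\langle c,Mc\rangle=\frac43\Phi(c)$. For $p=4$ we have $K(\pi/2)=\frac23$ and $K(\pi)=1$, and hence $\langle c,Mc\rangle=\frac14\Phi(c)$.

The last assertion follows from Theorem 3.2 by minimizing $\sum_i\|c_i-x\|^2$ over $c\in\prod_iC_i$ and $x\in H$ in either order. $\square$

## 4. THE MIXED CYCLIC AND PARALLEL ALGORITHM

Now let $p=nq$ with $q\ge2$, and divide the indices into the blocks $B_i=\{(i-1)q+1,\dots,iq\}$, $1\le i\le n$.

**Algorithm 4.1.** Run Algorithm 3.1 with the parameters (3.4) and

$$U_i=\frac1q\sum_{l\in B_i}P_{C_l}.$$

Within a block, compute the $q$ projections of $w_k$ one at a time, accumulating the residuals $(I-P_{C_l})w_k/q$ in one additional vector. At the end of the block, update $\sigma_k$ and reset that vector to zero.

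The point $w_k$ can be recomputed from $\sigma_{k-1}$ at each inner step. So Algorithm 4.1 has the form (2.1), with period $q$ and memory $d+2=\lceil n/2\rceil+1$. For $n=1$ it is the relaxed parallel projection method.

**Theorem 4.2.** *Algorithm 4.1 is admissible and variational, with*

$$\Phi(c)=\sum_{i=1}^n\sum_{l\in B_i}\|c_l-u_i\|^2+q\langle u,Mu\rangle,\qquad u_i=\frac1q\sum_{l\in B_i}c_l.$$

*If a cycle exists, the tuples of projections from successive sweeps converge weakly to a cycle.*

*Proof.* The function $\Phi$ is convex, and its gradient in $c_l$, $l\in B_i$, is $2\big(c_l-u_i+(Mu)_i\big)$. So $c$ minimizes $\Phi$ over $\prod_lC_l$ if and only if

$$c_l=P_{C_l}\big(u_i-(Mu)_i\big)\qquad(l\in B_i,\ 1\le i\le n).$$

Averaging over each block gives (3.2). By Theorem 3.2(i), these tuples are exactly the cycles.

Suppose that a cycle exists, and compare an orbit with its limit from Theorem 3.2(ii). If step $k$ uses the block $B_i$, then firm nonexpansiveness gives

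$$\frac1q\sum_{l\in B_i}\|(I-P_{C_l})w_k-(I-P_{C_l})\tilde w_k\|^2\le\langle v_k-\tilde v_k,w_k-\tilde w_k\rangle\to0.$$

Hence $P_{C_l}w_k-P_{C_l}\tilde w_k\rightharpoonup0$.

If the sets intersect, the fixed point set of $U_i$ is $\bigcap_{l\in B_i}C_l$. By Theorem 3.2(iii) and the last display, all residuals tend to zero, and $x_k,w_k$ converge weakly to a common point of the sets. So the method is admissible. $\square$

## 5. THE LEAST MEMORY

We now show that the two algorithms are optimal. We first record what happens when some of the sets are the whole space.

**Lemma 5.1.** *Consider a balanced method and an index set $J\subset\{1,\dots,p\}$ with $1\in J$ and $|J|\ge2$. Put $C_i=H$ for $i\notin J$, and merge each such step into the preceding step from $J$. The resulting method for $|J|$ sets is admissible and has the same memory. Its matrix $M'$ makes $\Pi_{JJ}M'$ symmetric.*

*Proof.* A step with $C_k=H$ is the linear map $s\mapsto(F_k+b_ka_k^{\mathsf T})s$. So the merged method has the form (2.1). Its orbits are subsequences of orbits of the original method, which gives admissibility.

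Let $S$ be the complement of $J$. By Lemma 2.4(iii), every tuple $c_J$ extends uniquely to a tuple $c$ with $(Mc)_S=0$, that is, with $c_k=w_k$ for $k\in S$. The corresponding periodic solution also solves the merged recursion. Hence

$$M'=M_{JJ}-M_{JS}M_{SS}^{-1}M_{SJ}.$$

Thus $\Pi_{JJ}M'$ is a Schur complement of the symmetric matrix $\Pi M$. $\square$

**Theorem 5.2.** *Let $\dim H\ge2$, $p\ge3$ and $q\mid p$. An admissible variational method for $p$ sets with memory $m$ and period $q$ exists if and only if $m\ge m(p,q)$, where $m(p,q)$ is given by (1.3).*

*Proof.* Existence follows from Theorems 3.3 and 4.2, after adding zero vectors to the state if necessary. Conversely, take an admissible variational method. It is balanced by Lemma 2.5.

**Step 1: $m\ge2$.** Suppose $m=1$, and apply Lemma 5.1 with $J=\{1,2,3\}$. In the resulting method all coefficients are scalars. Put $\varphi=F_1F_2F_3$, so that $|\varphi|<1$. The periodic solution satisfies

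$$(1-\varphi)w_k=a_k\big(b_{k-1}c_{k-1}+F_{k-1}b_{k-2}c_{k-2}+F_{k-1}F_{k-2}b_kc_k\big),$$

with indices modulo $3$. Setting $\nu=\prod_{k=1}^3a_kb_k$, we obtain

$$(1-\varphi)^3W_{21}W_{32}W_{13}=\nu,\qquad(1-\varphi)^3W_{12}W_{23}W_{31}=\varphi\nu.$$

The left sides are equal because $\Pi W$ is symmetric. Hence $\nu=0$, and $W$ has a zero row or a zero column. By symmetry it has a zero row, which contradicts $W\mathbf 1=\mathbf 1$.

In the remaining steps, $\chi$ is a real monic polynomial of degree $m$ with all roots in the open unit disc. For a real polynomial $X$ of degree at most $m-1$, write

$$X^\sharp(z)=z^{m-1}X(1/z),\qquad\chi^\sharp(z)=z^m\chi(1/z).$$

The polynomials $\chi$ and $\chi^\sharp$ are coprime. On the unit circle, the complex conjugate of $X/\chi$ is $zX^\sharp/\chi^\sharp$.

**Step 2: if $q=1$, then $p\le2m$.** Drop the subscripts on the coefficients, and write

$$a^{\mathsf T}(zI-F)^{-1}b=X(z)/\chi(z),\qquad\chi(z)=\det(zI-F).$$

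If $z^p=1$, the sequence $c_k=z^k$ is an eigenvector of $W$ with eigenvalue $X(z)/\chi(z)$. Since $W$ is symmetric, these eigenvalues are real. So the polynomial

$$X\chi^\sharp-zX^\sharp\chi,$$

of degree at most $2m$, vanishes at all $p$-th roots of unity. If $p>2m$, it vanishes identically. Then $\chi$ divides $X$, so $X=0$. This contradicts $W\mathbf 1=\mathbf 1$.

**Step 3: if $q\ge2$, then $n:=p/q\le2m-2$.** Apply Lemma 5.1 to the indices congruent to $1$ or $2$ modulo $q$. This gives a balanced method for $2n$ sets with period $2$, for which we keep the same notation. Let $\chi(z)=\det(zI-F_2F_1)$.

For $z^n=1$, consider the inputs $c_{2j+1}=z^j\xi_1$ and $c_{2j+2}=z^j\xi_2$. The periodic states are $s_{2j+1}=z^j\eta_1$ and $s_{2j+2}=z^j\eta_2$, where

$$\begin{pmatrix}zI&-F_2\\-F_1&I\end{pmatrix}\begin{pmatrix}\eta_1\\\eta_2\end{pmatrix}=\begin{pmatrix}b_2\xi_2\\b_1\xi_1\end{pmatrix}.\tag{5.1}$$

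Solving gives

$$\eta_1=(zI-F_2F_1)^{-1}(F_2b_1\xi_1+b_2\xi_2),\qquad\eta_2=(zI-F_1F_2)^{-1}(zb_1\xi_1+F_1b_2\xi_2).$$

So on these inputs $\Pi W$ acts by the map $\xi\mapsto(\pi_1a_1^{\mathsf T}\eta_1,\pi_2a_2^{\mathsf T}\eta_2)$, whose matrix is

$$T(z)=\frac1{\chi(z)}\begin{pmatrix}X_1(z)&Y_1(z)\\zY_2(z)&X_2(z)\end{pmatrix}.$$

Here $X_i,Y_i$ are real polynomials of degree at most $m-1$. Since $\Pi W$ is symmetric, $T(z)$ is Hermitian whenever $z^n=1$.

As a rational function, $T=\mathcal A\mathcal X^{-1}\mathcal B$, where $\mathcal X$ is the matrix in (5.1) and $\mathcal A,\mathcal B$ are constant. Since $\det\mathcal X=\chi$, the function

$$\chi\det T=\det\begin{pmatrix}\mathcal X&\mathcal B\\\mathcal A&0\end{pmatrix}$$

is a polynomial. Therefore

$$\chi\ \text{ divides }\ X_1X_2-zY_1Y_2.\tag{5.2}$$

The Hermitian property shows that

$$N:=Y_1\chi^\sharp-Y_2^\sharp\chi$$

vanishes at all $n$-th roots of unity. If $N=0$, then coprimality gives $Y_1=Y_2=0$. In that case $W$ has no entries linking odd and even indices. The principal submatrix of $M$ on the odd indices then annihilates $\mathbf 1$, contrary to Lemma 2.4(iii). Thus $N\ne0$, and $n\le\deg N\le2m-1$.

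It remains to exclude $n=2m-1$. In that case $N=\beta(z^n-1)$ with $\beta\ne0$. Replacing $z$ by $1/z$ and multiplying by $-z^n$ gives a second identity, so that

$$Y_1\chi^\sharp-Y_2^\sharp\chi=Y_2\chi^\sharp-Y_1^\sharp\chi=\beta(z^n-1).\tag{5.3}$$

Each $X_i/\chi$ is real at the $n$-th roots of unity. It is also real at $-1$, which is not one of them because $n$ is odd. Comparing degrees, we find real numbers $\alpha_1,\alpha_2$ with

$$X_i\chi^\sharp-zX_i^\sharp\chi=\alpha_i(z+1)(z^n-1)\qquad(i=1,2).\tag{5.4}$$

By (5.3) and (5.4),

$$(\chi^\sharp)^2(X_1X_2-zY_1Y_2)\equiv(z^n-1)^2\big(\alpha_1\alpha_2(z+1)^2-\beta^2z\big)\pmod\chi.$$

Since $\chi$ is coprime to $z^n-1$, (5.2) shows that $\chi$ divides

$$\alpha_1\alpha_2(z+1)^2-\beta^2z.$$

This nonzero polynomial is either linear, or quadratic with roots whose product is $1$. It therefore has at most one root in the open unit disc, counted with multiplicity. But $\chi$ has $m\ge2$ such roots. This contradiction proves $n\le2m-2$.

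Steps 2 and 3 give $m\ge m(p,q)$. $\square$

**Remark 5.3.** Periodic projections form an admissible method with $m=1$. Hence Theorem 5.2 contains [6, Theorem 2.3], and extends it to every admissible method with less memory than (1.3). It also shows that the failure of (1.2) for five or more sets cannot be repaired by any other admissible rule with two stored vectors and constant coefficients.

**Remark 5.4.** Requiring the exact least-squares functional costs more memory. Suppose that an admissible method with $q=1$ is variational with $\Phi(c)=\sum_i\|c_i-\bar c\|^2$. Taking $C_1=H$ and singletons for the other sets determines the first row of $M$ up to a nonzero factor. Since $M$ is circulant,

$$M=\kappa\big(I-\tfrac1p\mathbf 1\mathbf 1^{\mathsf T}\big)\qquad\text{with }\kappa\ne0.$$

In the notation of Step 2, the polynomial $X-(1-\kappa)\chi$ vanishes at the $p$-th roots of unity other than $1$, but not at $1$. Hence $m\ge p-1$. So (1.2) with $\lambda=\frac34$ has the least memory for exact least squares with three sets. For $p\ge4$, memory $\lceil p/2\rceil$ and constant coefficients cannot give this functional exactly, although by (3.5) they approximate it arbitrarily well as $\lambda\to0$.
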